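\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}_w}
\newcommand{\cM}{\mathcal{M}_{prior}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Sharp Conservatism Threshold for Polynomial-Time Data-Based Safe Control of Linear Systems with Few Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper designs linear feedback that makes a polyhedral safe set contractive for all models consistent with noisy data and a constrained matrix zonotope prior. For a fixed number of inputs and any fixed $\kappa>1$, we compute in polynomial time a gain whose worst-case contraction factor exceeds that of any other gain by at most $\kappa$ times the width of the latter's closed-loop set. This holds in every state dimension and without a rank condition on the data. For a single input, $\kappa=1$ is attained. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method attains $\kappa<1$, even for a single input, and none attains any constant when the number of inputs is unrestricted. The design comes with a computable safety certificate, whose error bound is larger by a factor of at most twice the state dimension. If the signals are bounded and the disturbance has a density bounded below on its full-dimensional zonotope, then, for a fixed number of inputs and with high probability, the factor certified in polynomial time from $T$ samples is within $O(\log T/T)$ of the exact robust optimum. No input excitation is needed.
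\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{oisy} data and prior knowledge confine an unknown linear system to a set of models, and a safe controller must work for all of them. Direct methods reach this set through a data-based parametrization of the closed loop \cite{DT}. Indirect methods identify it first.

For polyhedral safe sets, Bisoffi, De Persis and Tesi \cite{BDT} gave two linear programs (LPs) that are necessary and sufficient for robust invariance. One lists the vertices of the safe set and the other those of the model set, so both can be exponentially large. Later designs also use vertices, or else relaxations such as the S-procedure and Lipschitz bounds \cite{MMB,WA,MKM}. Modares, Ghiasi, Kiumarsi and Modares \cite{source} merged data and prior knowledge into a constrained matrix zonotope (CMZ) and derived a vertex-free LP for $\lambda$-contractivity \cite[Thm.~2]{source}. Their condition is only sufficient, assumes data of full rank, and has coefficients defined by norm maximization over a polytope. It can fail for arbitrarily long records even when the model is known exactly (Section~\ref{sec:ex}). The convergence results available for set-membership learning \cite{Li,XuLi} assume excitation, and \cite{source} leaves open how to provide it safely.

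We determine how much conservatism polynomial time requires when there are few inputs. The key observation is that the gain multiplies only the input matrix. Once a few models cover the uncertainty in that matrix, the remaining error does not depend on the gain (Theorem~\ref{thm:rep}). This error is hard to compute, but a good gain can be found without computing it. For a fixed number of inputs, the resulting LP loses essentially one width of the closed-loop set (Theorem~\ref{thm:main}). For bounded signals and disturbances with a density bounded below, the gain-independent error vanishes under every input policy (Theorem~\ref{thm:online}). Unless $\mathrm P=\mathrm{NP}$, the constant one cannot be lowered and the restriction on the inputs cannot be dropped (Theorem~\ref{thm:hard}).

Several ingredients are borrowed. Gridding the few directions that cause nonconvexity goes back to Vavasis \cite{Vav}, and we orient the grid with barycentric spanners \cite{AK}. Designing for finitely many models is the idea of the scenario approach \cite{CC}, although our models and design guarantee are deterministic. For a known input matrix, our design reduces to using any consistent model, whose error is classically bounded by a diameter \cite{MV}. Two-prover games were used to prove hardness of quadratic and norm maximization in \cite{BR,Bri}, and our gadget uses the collision value of \cite{DS}. The coNP-completeness result in \cite{VH} concerns a different question, the verification of control invariance for a known model.

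\noindent\textbf{Notations and Definitions.}
We write $\|\cdot\|$ for the infinity norm of a column vector and the matrix norm it induces, and $\|a\|_1$ for the absolute sum of a row vector. The $j$-th row of $H$ is $H_j$. Sums and differences of sets are Minkowski operations, so $\Phi-\Phi=\{\varphi-\varphi':\varphi,\varphi'\in\Phi\}$. A row $\varphi\in\R^{1\times(n+m)}$ is split as $[a(\varphi)\ \ b(\varphi)]$, where $b(\varphi)$ has $m$ entries. Running times refer to rational data and their bit length.

\begin{defn}[\cite{Scott,Alanwar}]
A \emph{constrained zonotope} is an affine image of a set $\{\zeta:\|\zeta\|\le1,\ \Gamma\zeta=\gamma\}$. It is called a \emph{CMZ} when its elements are matrices, and a \emph{zonotope} when there are no equalities.
\end{defn}

\section{Operations on Constrained Zonotopes}
This section covers a constrained zonotope of rows by finitely many rows and a remainder with no $b$-part. We use the following result, in which the optimization oracle is an LP.

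\begin{lem}[Barycentric spanner \cite{AK}]\label{lem:span}
Let $Y$ be an affine image of a nonempty polytope given by linear constraints, and let its linear span have dimension $k$. One can find in polynomial time $y_1,\dots,y_k\in Y$ such that each $y\in Y$ equals $\sum_ic_iy_i$ with all $|c_i|\le2$.
\end{lem}

\begin{defn}
Let $\Phi\subset\R^{1\times(n+m)}$ be a nonempty constrained zonotope and $\varepsilon\ge0$. A finite set $\Theta$ is an \emph{$\varepsilon$-anchor set} for $\Phi$ if
\begin{equation}\label{anchor}
\Theta\subseteq\Phi+\varepsilon(\Phi-\Phi),\qquad b(\Phi)\subseteq\conv b(\Theta).
\end{equation}
The \emph{remainder set} of $\Phi$ is the symmetric polytope
\[
\cN(\Phi)=\{a(\varphi)-a(\varphi'):\varphi,\varphi'\in\Phi,\ b(\varphi)=b(\varphi')\}.
\]
\end{defn}

\begin{lem}\label{lem:anchor}
Let $b(\Phi)$ have affine dimension $k$. If $k\le1$, a $0$-anchor set with at most two elements can be found in polynomial time. If $k\ge2$ and $\varepsilon>0$, an $\varepsilon$-anchor set with at most $2k\lceil4k/\varepsilon\rceil^k$ elements can be found in time polynomial in this number and the input length.
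\end{lem}
\begin{proof}
For $k\le1$, take one preimage in $\Phi$ of each endpoint of $b(\Phi)$.

For $k\ge2$, Lemma~\ref{lem:span} gives $d_1,\dots,d_k\in\Phi-\Phi$ whose $b$-parts are a barycentric spanner of $b(\Phi-\Phi)$. Fix $\varphi_0\in\Phi$. Each $\varphi\in\Phi$ has unique coordinates $c(\varphi)\in[-2,2]^k$ with
\[
b(\varphi)=b(\varphi_0)+\textstyle\sum_ic_i(\varphi)\,b(d_i).
\]
Divide $[-2,2]^k$ into $\lceil4k/\varepsilon\rceil^k$ closed cubes of side at most $\varepsilon/k$. For each cube, one LP either finds $\varphi_1\in\Phi$ with $c(\varphi_1)$ in the cube or shows that there is none. In the first case, put the $2k$ rows $\varphi_1\pm\varepsilon d_i$ into $\Theta$.

The first inclusion in \eqref{anchor} is clear. If $c(\varphi)$ lies in the cube of $\varphi_1$, then $\sum_i|c_i(\varphi)-c_i(\varphi_1)|\le\varepsilon$. Hence $b(\varphi)$ is a convex combination of the rows $b(\varphi_1\pm\varepsilon d_i)$, which gives the second inclusion.
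\end{proof}

\begin{lem}\label{lem:rem}
If $\Theta$ is an $\varepsilon$-anchor set for $\Phi$, then
\[
\Phi\subseteq\conv\Theta+(1+\varepsilon)\big(\cN(\Phi)\times\{0\}\big).
\]
\end{lem}
\begin{proof}
Given $\varphi\in\Phi$, choose $\psi\in\conv\Theta$ with $b(\psi)=b(\varphi)$. The set $\Phi+\varepsilon(\Phi-\Phi)$ is convex, so $\psi=\varphi_1+\varepsilon(\varphi_2-\varphi_3)$ with all $\varphi_i\in\Phi$. The rows
\[
\varphi'=\frac{\varphi+\varepsilon\varphi_3}{1+\varepsilon},\qquad
\varphi''=\frac{\varphi_1+\varepsilon\varphi_2}{1+\varepsilon}
\]
belong to $\Phi$ and satisfy $\varphi-\psi=(1+\varepsilon)(\varphi'-\varphi'')$. In particular, $b(\varphi')=b(\varphi'')$.
\end{proof}

\section{Problem Formulation}
The plant is
\begin{equation}\label{sys}
x(t+1)=A^*x(t)+B^*u(t)+w(t),
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and unknown $\theta^*=[A^*\ B^*]$.

\begin{assumption}\label{as1}
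A CMZ $\cM$ containing $\theta^*$ is given.
\end{assumption}
\begin{assumption}
Each $w(t)$ lies in a given zonotope $\cZ=\{c^h+G^h\zeta:\|\zeta\|\le1\}$.
\end{assumption}
\begin{assumption}\label{as3}
The safe set $\cS=\{x:Hx\le h\}$, with $H\in\R^{q\times n}$, is bounded, and $h>0$.
\end{assumption}

Let $z(t)=[x(t)^\top\ u(t)^\top]^\top$. After $T$ transitions, the consistent models form the CMZ
\[
\Sigma=\{\theta\in\cM:x(t+1)-\theta z(t)\in\cZ,\ 0\le t<T\},
\]
which contains $\theta^*$. Unlike \cite{source}, we do not require $D^0=[z(0)\ \cdots\ z(T-1)]$ to have full row rank.

The feedback is $u=Kx$, with $K$ in a given nonempty polyhedron $\cK\subseteq\R^{m\times n}$. The setting of \cite{source} is $\cK=\R^{m\times n}$. For $j=1,\dots,q$, put
\[
\Phi_j=H_j\Sigma,\qquad y_j=\|H_jG^h\|_1,\qquad g_j=H_jc^h+y_j,
\]
so that $g_j=\max_{w\in\cZ}H_jw$. Let $\sigma(a)=\max_{x\in\cS}ax$ and $\varphi^K=a(\varphi)+b(\varphi)K$. The \emph{contraction factor} of $K$ is
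\begin{equation}\label{lam}
\lambda(K)=\max_j\max_{\varphi\in\Phi_j}\frac{\sigma(\varphi^K)+g_j}{h_j}.
\end{equation}
It is the least $\lambda\ge0$ with $(A+BK)\cS+\cZ\subseteq\lambda\cS$ for all $[A\ B]\in\Sigma$. Thus $\cS$ is robustly invariant for all consistent models exactly when $\lambda(K)\le1$. The function \eqref{lam} is convex, piecewise linear and nonnegative, so $\lambda^*=\min_{K\in\cK}\lambda(K)$ is attained.

We measure conservatism by the \emph{width} of the closed-loop set, that is, its diameter in the operator gauge of $\cS$:
\[
\omega(K)=\max_j\max_{\varphi,\psi\in\Phi_j}\frac{\sigma(\varphi^K-\psi^K)}{h_j}.
\]

\noindent\textbf{Problem 1: Safe Design with Bounded Conservatism.}
Given $\kappa\ge0$, find from the data and the prior a gain $\hat K\in\cK$ with
\begin{equation}\label{acc}
\lambda(\hat K)\le\lambda(K)+\kappa\,\omega(K)\qquad\text{for all }K\in\cK.
\end{equation}
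We call such a gain \emph{$\kappa$-accurate}. It is safe whenever some gain is safe with margin $\kappa\omega(K)$. Vertex enumeration as in \cite{BDT} gives $\kappa=0$.

\section{Closed-loop Representation with a Gain-independent Remainder}
We now replace $\Sigma$ by finitely many rows for each facet. The cost of doing so is governed by
\[
r=\max_j\dim b(\Phi_j)\le m,
\]
and the error by the \emph{residual width}
\[
\omega_0=\max_j\max_{\alpha\in\cN(\Phi_j)}\frac{\sigma(\alpha)}{h_j}.
\]
The number $r$ can be small even when $m$ is large. For a box safe set, it is at most the largest number of uncertain entries in a row of $B$.

Given anchor sets $\Theta_j$ for the $\Phi_j$, let $\lambda_\Theta(K)$ denote \eqref{lam} with $\Theta_j$ in place of $\Phi_j$.

\begin{thm}\label{thm:rep}
Let Assumptions \ref{as1}--\ref{as3} hold, and let each $\Theta_j$ be an $\varepsilon$-anchor set for $\Phi_j$. Every gain $K$ satisfies $\omega_0\le\omega(K)$ and
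\begin{equation}\label{sand}
\lambda_\Theta(K)-\varepsilon\omega(K)\le\lambda(K)\le\lambda_\Theta(K)+(1+\varepsilon)\omega_0.
\end{equation}
Moreover, a number $l$ with $\omega_0\le l\le2n\omega_0$ can be computed in polynomial time.
\end{thm}
\begin{proof}
If $b(\varphi)=b(\psi)$, then $\varphi^K-\psi^K=a(\varphi)-a(\psi)$. This gives $\omega_0\le\omega(K)$.

The function $\sigma$ is sublinear. Each $\psi\in\Theta_j$ equals $\varphi_1+\varepsilon(\varphi_2-\varphi_3)$ with all $\varphi_i\in\Phi_j$, so
\[
\sigma(\psi^K)\le\sigma(\varphi_1^K)+\varepsilon h_j\omega(K).
\]
This proves the left inequality. By Lemma~\ref{lem:rem}, each $\varphi\in\Phi_j$ satisfies $\varphi^K=\psi^K+(1+\varepsilon)\alpha$ for some $\psi\in\conv\Theta_j$ and $\alpha\in\cN(\Phi_j)$. Therefore
\[
\sigma(\varphi^K)\le\max_{\psi\in\Theta_j}\sigma(\psi^K)+(1+\varepsilon)h_j\omega_0,
\]
which proves the right inequality.

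Finally, take a barycentric spanner $v_1,\dots,v_n$ of $\cS$ and solve $qn$ LPs to obtain
\begin{equation}\label{l}
l=\max_j\frac{2}{h_j}\sum_{i=1}^n\max_{\alpha\in\cN(\Phi_j)}\alpha v_i.
\end{equation}
Since $v_i\in\cS$, we have $l\le2n\omega_0$. Since $\sigma(\alpha)\le2\sum_i|\alpha v_i|$ and $\cN(\Phi_j)$ is symmetric, we have $\omega_0\le l$.
\end{proof}

\section{Robust Safe Control Design}
The last term of \eqref{sand} is the same for all gains. The upper bound can therefore be minimized without knowing that term.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as1}--\ref{as3} hold. Take $\varepsilon=0$ if $r\le1$ and any rational $\varepsilon>0$ otherwise, and let $\Theta_j$ be the anchor sets of Lemma~\ref{lem:anchor}. The LP
\begin{subequations}\label{LP}
\begin{align}
\min_{K\in\cK,\ \lambda,\ P}\quad&\lambda\\
\mathrm{s.t.}\quad&P_{j,\psi}\,h\le\lambda h_j-g_j,\\
&P_{j,\psi}H=a(\psi)+b(\psi)K,\\
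&P_{j,\psi}\ge0,\qquad\psi\in\Theta_j,\ j=1,\dots,q,
\end{align}
\end{subequations}
with $P_{j,\psi}\in\R^{1\times q}$, has an optimal solution. Every optimal pair $(\hat K,\hat\lambda)$ has the following properties.
\begin{enumerate}
\item[(a)] For all $K\in\cK$,
\begin{equation}\label{main}
\lambda(\hat K)\le\lambda(K)+\varepsilon\omega(K)+(1+\varepsilon)\omega_0.
\end{equation}
In particular, $\hat K$ is $(1+2\varepsilon)$-accurate. If $r\le1$, then
\[
\hat\lambda\le\lambda^*\le\lambda(\hat K)\le\hat\lambda+\omega_0.
\]
\item[(b)] The number $\bar\lambda=\hat\lambda+(1+\varepsilon)l$, with $l$ from \eqref{l}, satisfies, for all $K\in\cK$,
\begin{equation}\label{cert}
\lambda(\hat K)\le\bar\lambda\le\lambda(K)+\varepsilon\omega(K)+2n(1+\varepsilon)\omega_0.
\end{equation}
Thus $\bar\lambda\le1$ certifies that $\cS$ is robustly invariant for \eqref{sys} under $u=\hat Kx$.
\end{enumerate}
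Both $\hat K$ and $\bar\lambda$ can be computed in polynomial time if $r\le1$, and otherwise in time polynomial in the input length and $\lceil4r/\varepsilon\rceil^r$.
\end{thm}
\begin{proof}
Since $\cS$ is nonempty and bounded, LP duality gives
\[
\sigma(a)=\min\{Ph:P\ge0,\ PH=a\}
\]
for every row $a$. Hence a pair $(K,\lambda)$ with $K\in\cK$ extends to a feasible point of \eqref{LP} if and only if $\lambda\ge\lambda_\Theta(K)$. The LP is thus feasible, and it is bounded below because $\sigma\ge0$. An optimal pair satisfies $\hat\lambda=\lambda_\Theta(\hat K)\le\lambda_\Theta(K)$ for all $K\in\cK$.

Apply the right inequality of \eqref{sand} to $\hat K$ and the left one to $K$. This gives
\[
\lambda(\hat K)\le\hat\lambda+(1+\varepsilon)\omega_0,\qquad
\hat\lambda\le\lambda(K)+\varepsilon\omega(K).
\]
Part (a) now follows from $\omega_0\le\omega(K)$, and part (b) from $\omega_0\le l\le2n\omega_0$. The LP has $mn+1+q\sum_j|\Theta_j|$ variables, so the running time follows from Lemma~\ref{lem:anchor} and Theorem~\ref{thm:rep}.
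\end{proof}

\begin{rem}
For bounded $r$, every fixed $\kappa>1$ is attained in polynomial time. For unrestricted $r\ge2$, the choice $\varepsilon=4r$ gives $\kappa=8r+1$ in polynomial time. For fixed $\varepsilon$, the bound on the number of variables in \eqref{LP} does not depend on the number of samples.
\end{rem}

\begin{rem}
The guarantee \eqref{main} holds whether or not $\bar\lambda\le1$. If one solves a norm maximization for each facet, as \cite{source} requires, then $l$ may be replaced by $\omega_0$, and the factor $2n$ disappears from \eqref{cert}. We do not claim that $\bar\lambda$ is below the value of \cite[Thm.~2]{source} on every instance. When both are available, the gain with the smaller certificate can be used.
\end{rem}

\section{Online Learning without Input Excitation}
Without excitation, $\Sigma$ need not shrink to a point and $\omega(K)$ need not tend to zero. The residual width is different, because it shrinks as soon as the states are informative. A subscript $T$ below indicates the number of samples, and $\mathcal F_t$ denotes the history up to and including $z(t)$.

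\begin{assumption}\label{as4}
The set $\cZ$ has nonempty interior. There are $c_0,R>0$ such that, almost surely and for all $t$, $\|z(t)\|\le R$ and $\Pr(w(t)\in E\mid\mathcal F_t)\ge c_0\operatorname{vol}(E)$ for every Borel set $E\subseteq\cZ$.
\end{assumption}

\begin{thm}\label{thm:online}
Under Assumptions \ref{as1}--\ref{as4}, there is a constant $C$, depending only on $\cM,\cZ,H,h,\cK,c_0$ and $R$, with the following property. For every causal input policy and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T\ge2$,
\[
\omega_{0,T}\le\frac{C\ln(T/\delta)}{T},\qquad
0\le\bar\lambda_T-\lambda^*_T\le\frac{C\ln(T/\delta)}{T}.
\]
Here $\bar\lambda_T$ is the certificate of Theorem~\ref{thm:main} with $\varepsilon\le1/T$. For fixed $m$, such a certificate is computable in polynomial time.
\end{thm}
\begin{proof}
The positive constants $c_i,C_i$ depend only on the listed quantities. Fix $T\ge2$ and put $\delta'=\delta/(2T^2)$.

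\emph{Step 1: detecting a prediction error.}
Let $D$ be the diameter of $\cZ$. Translation by a vector $v$ moves at least a fraction $\min\{1,\|v\|/D\}$ of each chord of $\cZ$ parallel to $v$ out of $\cZ$. By Fubini's theorem, it moves at least that fraction of the volume out. The points outside $\cZ$ within distance $1/T$ of it have volume $O(1/T)$. The vectors
\[
v(t)=(\theta^*-\theta')z(t),\qquad\theta'\in\cM,
\]
are uniformly bounded and $\mathcal F_t$-measurable. So, for fixed $\theta'$, the event $E_t=\{\dist(w(t)+v(t),\cZ)\le1/T\}$ satisfies
\[
\Pr(E_t\mid\mathcal F_t)\le1-c_1\|v(t)\|+C_1/T.
\]
Since $(1-s)e^s\le1$ for all real $s$, successive conditioning gives
\begin{equation}\label{mart}
\mathbb E\prod_{t<T}\mathbf 1_{E_t}\exp\big(c_1\|v(t)\|-C_1/T\big)\le1.
\end{equation}

\emph{Step 2: all consistent models predict well.}
Choose a net in $\cM$ with at most $(C_2T)^{n(n+m)}$ points, such that each $\theta\in\cM$ has a net point $\theta'$ with $\|\theta-\theta'\|\le1/(RT)$. If $\theta\in\Sigma_T$, then all events $E_t$, $t<T$, occur for $\theta'$, because $w(t)+v(t)=x(t+1)-\theta'z(t)$. Apply Markov's inequality to \eqref{mart} and take a union bound over the net. With probability at least $1-\delta'$,
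\begin{equation}\label{pred}
\sum_{t<T}\|(\theta^*-\theta)z(t)\|\le C_3\ln(T/\delta')\quad\text{for all }\theta\in\Sigma_T.
\end{equation}

\emph{Step 3: the disturbance excites the state.}
As $\cZ$ contains a cube, there is $c_2>0$ with
\[
\mathbb E\big[|ex(t+1)|\,\big|\,\mathcal F_t\big]\ge c_0\inf_{s\in\R}\int_{\cZ}|s+ew|\,dw\ge4c_2
\]
for all rows $e$ with $\|e\|_1=1$. Take a finite $(c_2/R)$-net of these rows. By Azuma's inequality, with probability at least $1-C_4e^{-c_3T}$, every net point satisfies $\sum_{t=1}^{T-1}|ex(t)|\ge3c_2(T-1)$. On this event, every row $\alpha$ satisfies
\begin{equation}\label{exc}
\sum_{t<T}|\alpha x(t)|\ge2c_2(T-1)\|\alpha\|_1\ge c_2T\|\alpha\|_1.
\end{equation}

\emph{Step 4: conclusion.}
Each $\alpha\in\cN(\Phi_j)$ satisfies $[\alpha\ \ 0]=H_j(\theta-\tilde\theta)$ for some $\theta,\tilde\theta\in\Sigma_T$. Hence, whatever the inputs are,
\[
\alpha x(t)=H_j(\theta-\tilde\theta)z(t).
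\]
If $C_4e^{-c_3T}\le\delta'$, then \eqref{pred} and \eqref{exc} give $\omega_{0,T}\le C_5\ln(T/\delta')/T$ with probability at least $1-2\delta'$. Otherwise $T=O(\ln(1/\delta'))$, and the same bound holds for large enough $C_5$ because $\cM$ is bounded. Since $\sum_{T\ge2}2\delta'<\delta$, the first claim follows.

For the second, note that $\lambda_T^*$ is at most the optimal value for the prior alone. Let $K_T^*$ be an optimal gain. Any two of its closed-loop matrices map $x\in\cS$ to points whose difference lies in $\lambda_T^*(\cS-\cS)$. Thus $\omega_T(K_T^*)$ is bounded by a constant. Now apply \eqref{cert} with $K=K_T^*$. The running time follows from Theorem~\ref{thm:main}, with $\varepsilon=1/T$ when $r\ge2$.
\end{proof}

\begin{algorithm}[t]
\caption{Safe adaptation without exploration}
\begin{algorithmic}[1]
\STATE \textbf{Given:} $\cM$, $\cZ$, $\cS$, a bounded $\cK$, and offline data.
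\STATE Compute and store $(\hat K,\bar\lambda)$ by Theorem~\ref{thm:main}.
\LOOP
\STATE Apply the stored gain and add the transition to $\Sigma$.
\STATE Compute a new pair with $\varepsilon\le1/T$.
\STATE Store the new pair if its certificate is smaller.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Certificates remain valid as $\Sigma$ shrinks. Suppose that Algorithm~1 starts in $\cS$ with $\bar\lambda\le1$. Then the state never leaves $\cS$, so the signals are bounded. Under the density condition of Assumption~\ref{as4}, the stored certificate obeys Theorem~\ref{thm:online}. Its benchmark is the best factor that the collected data can guarantee. Without excitation, this may stay above the best factor for the known plant.

\section{Limits of Polynomial-time Design}
This section shows that the constant in Theorem~\ref{thm:main} is optimal. We also use the exponential time hypothesis (ETH), under which satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ \cite{IPZ}.

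A \emph{projection game} consists of a bipartite graph $(U,V,E)$, an alphabet for each side, and for each edge $e=(u,v)$ a map $\pi_e$ from left labels to right labels. Its value is the largest fraction of edges with $\pi_e(\ell(u))=\ell(v)$ over all labelings $\ell$. Moshkovitz and Raz \cite{MR} proved the following. For each fixed $s>0$, a formula with $N$ clauses can be mapped in polynomial time to a projection game of size $N^{1+o(1)}$, with alphabets of constant size, whose value is $1$ if the formula is satisfiable and at most $s$ otherwise.

\begin{lem}\label{lem:gadget}
Fix $\eta\in(0,1)$. A 3-CNF formula with $N$ clauses can be mapped in polynomial time to a constrained zonotope $\cA\subset\R^{1\times d}$, with $d\le N^{1+o(1)}$, such that $\varrho=\max_{a\in\cA}\|a\|_1$ equals $1$ if the formula is satisfiable and is at most $\eta$ otherwise. In both cases,
\[
\|a-a'\|_1\le\min\{1,2\varrho\}\qquad\text{for all }a,a'\in\cA.
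\]
\end{lem}
\begin{proof}
Take the game with $s=\eta^2$ and delete isolated vertices. Pad the right alphabet to a size $L$ that is a power of two, and let $\chi_1,\dots,\chi_L\in\{\pm1\}^{1\times L}$ be the rows of a Hadamard matrix. For a labeling $\ell$ of $U$, let $a(\ell)$ consist of the blocks
\[
a_v(\ell)=\frac1{L|E|}\sum_{e=(u,v)\in E}\chi_{\pi_e(\ell(u))},\qquad v\in V.
\]
Let $\cA$ be the convex hull of these rows. Each $a(\ell)$ is a sum over $u$ of terms that depend only on $\ell(u)$. So $\cA$ is a linear image of a product of simplices, and hence a constrained zonotope of polynomial size. By convexity, it suffices to prove the upper bounds for the rows $a(\ell)$.

Distinct Hadamard rows are at $\ell_1$-distance $L$. Summing over the edges gives $\|a(\ell)-a(\ell')\|_1\le1$. The bound $2\varrho$ is the triangle inequality. Similarly $\|a(\ell)\|_1\le1$, with equality if $\ell$ extends to a labeling that satisfies all edges.

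Now let the value be at most $\eta^2$. Put $p_v=\deg(v)/|E|$, and let $\mu_v$ be the distribution of $\pi_e(\ell(u))$ over the edges at $v$. Cauchy--Schwarz and orthogonality give
\[
\|a_v(\ell)\|_1\le p_v\Big(\sum_i\mu_v(i)^2\Big)^{1/2}\le p_v\big(\max_i\mu_v(i)\big)^{1/2}.
\]
Giving each $v$ its most frequent label satisfies a fraction $\sum_vp_v\max_i\mu_v(i)$ of the edges, so this sum is at most $\eta^2$. Jensen's inequality yields $\|a(\ell)\|_1\le\eta$.
\end{proof}

\begin{thm}\label{thm:hard}
The following statements hold even for $\cS=[-1,1]^n$, $\cK=\R^{m\times n}$, a stabilizable plant, $D^0$ of full row rank, and $\lambda^*<1$.
\begin{enumerate}
\item[(a)] For each fixed $\kappa<1$, finding a $\kappa$-accurate gain is NP-hard, even if $m=1$ and $B^*$ is known.
\item[(b)] If $m$ is unrestricted, finding a $\kappa$-accurate gain is NP-hard for each fixed $\kappa$, even if $A^*$ is known. Under ETH, it cannot be done in time $2^{m^{1-\nu}}$ times a polynomial in the input length, for any $\nu>0$.
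\item[(c)] For each fixed $\kappa$, computing a number in $[\lambda^*,\lambda^*+\kappa\omega_0]$ is NP-hard, even if $m=1$ and $B^*$ is known.
\end{enumerate}
\end{thm}
\begin{proof}
We may assume that $\kappa$ is rational. In each construction, $\cZ\supseteq[-\frac14,\frac14]^n$ and the entries of all prior models have modulus at most $2$. Choose $T=n+m$, $D^0=\frac1{12}I$ and $x(T)=0$. Every prior model then has $\|x(t+1)-\theta z(t)\|\le\frac14$. So each of them can generate these data, and $\Sigma=\cM$. The parameter $a$ ranges over the set $\cA$ of Lemma~\ref{lem:gadget}, and $\bar x\in\R^d$. Each construction has a gain with $\lambda(K)<1$, which also shows stabilizability.

(a) Put $\gamma=(1-\kappa)/2$ and $\eta=\gamma^2/4$. The state is $(x_1,x_2,\bar x)$, and the prior models are
\begin{align*}
x_1^+&=\tfrac14(x_1+a\bar x+u)+w_1,\\
x_2^+&=\tfrac14\gamma u+w_2,\qquad\bar x^+=\bar w.
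\end{align*}
The set $\cZ$ is the box with $|w_2|\le\frac12$ and all other components bounded by $\frac14$. Then $\lambda(K)=\frac14+\frac14f(K)$, where
\[
f(K)=\max\Big\{\max_{a\in\cA}\big\|[1\ \ 0\ \ a]+K\big\|_1,\ 1+\gamma\|K\|_1\Big\}.
\]
Also $\omega(K)\le\frac14\min\{1,2\varrho\}$ for all $K$. Let $\hat K$ be $\kappa$-accurate.

If the formula is unsatisfiable, then $f(0)\le1+\eta$. Comparison with $K=0$ in \eqref{acc} gives
\[
1+\gamma\|\hat K\|_1\le f(\hat K)\le1+\eta+2\kappa\eta\le1+3\eta,
\]
so $\|\hat K\|_1\le3\gamma/4$.

If it is satisfiable, then $K=[-1\ \ 0\ \cdots\ 0]$ has $f(K)=1+\gamma$. Using $a\in\cA$ with $\|a\|_1=1$, we obtain
\[
2-\|\hat K\|_1\le f(\hat K)\le1+\gamma+\kappa,
\]
so $\|\hat K\|_1\ge\gamma$. Thus $\|\hat K\|_1$ decides satisfiability.

(b) Put $\gamma=1/(4+8\kappa)$, $\eta=\gamma^2$ and $\cZ=[-\frac14,\frac14]^n$. The state is $(x_1,\bar x)$, the input is $(u',u'')\in\R^{2d}$, and the prior models are
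\[
x_1^+=au'+w_1,\qquad\bar x^+=-\bar x+u'+\beta u''+\bar w,
\]
with $|\beta-1|\le\gamma$. Write a gain as $(K',K'')$ and let $J=[0\ \ I_d]$. Then $\lambda(K)=\frac14+f(K)$, where
\[
f(K)=\max\Big\{\max_a\|aK'\|_1,\ \max_\beta\|K'+\beta K''-J\|\Big\}.
\]
Taking $\beta=1$ and $\beta=1\pm\gamma$ shows that
\[
f(K)\ge\|K'+K''-J\|,\qquad f(K)\ge\gamma\|K''\|.
\]
The gain $(0,J)$ has $f=\gamma$ and $\omega=2\gamma$. The gain $(J,0)$ has $f=\varrho$ and $\omega\le2\varrho$. Therefore a $\kappa$-accurate gain satisfies
\[
f(\hat K)\le(1+2\kappa)\min\{\gamma,\varrho\}=\frac{\min\{\gamma,\varrho\}}{4\gamma}.
\]
If the formula is unsatisfiable, this gives $\|\hat K''\|\le\frac14$. If it is satisfiable, take $a\in\cA$ with $\|a\|_1=1$. Then
\begin{align*}
1=\|aJ\|_1&\le\|a\hat K'\|_1+\|\hat K''\|+\|\hat K'+\hat K''-J\|\\
&\le\|\hat K''\|+\tfrac12.
\end{align*}
Thus $\|\hat K''\|$ decides satisfiability. Since $m=2d\le N^{1+o(1)}$, the statement under ETH follows too.

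(c) Take $x_1^+=\frac12a\bar x+w_1$ and $\bar x^+=\bar w$, with $B^*=0$ and $\cZ=[-\frac14,\frac14]^n$. Then $\lambda^*=\frac14+\frac\varrho2$ and $\omega_0\le\varrho$. With $\eta=1/(2+4\kappa)$, the requested number is at most $\frac12$ for an unsatisfiable formula and at least $\frac34$ for a satisfiable one.
\end{proof}

\begin{rem}
For a fixed number of inputs, Theorems \ref{thm:main} and \ref{thm:hard}(a) place the threshold at $\kappa=1$. Whether $\kappa=1$ itself is attainable for $r\ge2$ is not decided here. Part (c) shows that, unless $\mathrm P=\mathrm{NP}$, the factor $2n$ in \eqref{cert} cannot be replaced by a constant in polynomial time. At this accuracy, finding the gain is easier than estimating its performance.
\end{rem}

\section{Illustrative Examples}\label{sec:ex}
Both examples are solved by hand and have $n=m=1$, $\cK=\R$ and $\cS=[-1,1]$.

First let $\cM=\{[0\ \ 1]\}$ and $\cZ=[-\bar w,\bar w]$, with $0<\bar w\le\frac12$. Take $x(0)=0$, $u(0)=\frac12$ and $u(t)=0$ afterwards, and put $W_T=\sum_{t<T}|w(t)|$. The LP of \cite[Thm.~2]{source} requires a vector $V$ with $\sum_{t<T}x(t)V_t=1$ and $\|V\|\le\rho$, which forces $\rho\ge1/(\frac12+W_T)$. Its constants $l_j$ are at least the induced norm $W_T$ of the true disturbance row. Hence it requires
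\[
\lambda\ge\bar w+\frac{W_T}{\frac12+W_T}.
\]
If $W_T\to\infty$, the right side eventually exceeds $1$, although $D^0$ has full rank. Since $\lambda^*=\bar w$ and $\omega\equiv0$, the gap of that certificate is not bounded by any multiple of the width. Theorem~\ref{thm:main} returns $\hat K=0$ and $\bar\lambda=\bar w$.

Next let $\cM=[-1,1]\times[0.1,1]$ and $\cZ=[-0.1,0.1]$. Suppose that zero inputs produce the states $1$, $0.9$ and $0.62$. Then $\Sigma=\{0.8\}\times[0.1,1]$, so $\omega_0=0$ although nothing has been learned about $B^*$. The direct parametrization of \cite{source} can express only $K=0$. A nominal design for the consistent model $[0.8\ \ 0.1]$ gives $K=-8$ and $\lambda(K)=7.3$. Theorem~\ref{thm:main} uses the two endpoints of $\Sigma$ and returns the exact optimum $\hat K=-16/11$, with $\bar\lambda=83/110$.

\section{Conclusion}
Covering the uncertainty in the input matrix leaves an error that does not depend on the gain. For a fixed number of inputs, this gives a polynomial-time design whose conservatism is at most essentially one closed-loop width, and no smaller constant is possible unless $\mathrm P=\mathrm{NP}$. For bounded signals and disturbances with a density bounded below, its certificate approaches the exact robust optimum without exploration. We have not determined the best dependence on $r$ that polynomial time allows, or the best factor in the certificate.

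\end{document}
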